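# THE EXACT MOMENTUM THRESHOLD OF A BLOCK-RANDOMIZED STOCHASTIC ALGORITHM FOR LOW-RANK TENSOR CP DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mBrasCPD algorithm of Wang, Cui and Han computes a canonical polyadic decomposition (CPD) of an $N$th order tensor by block-randomized stochastic proximal gradient steps with momentum $\beta$. Its convergence theorem needs vanishing gradient variance and, for constant parameters, $\beta<1/2$. For convex problems with exact gradients, the range $\beta<\sqrt N$ is known. In this paper, we show that the exact range for diminishing stepsizes is $\beta\le N$. For bounded iterates and any fixed batch size, the averaged expected stationarity residual tends to zero for all closed convex regularizers if $\beta<N$, and for regularizers that are Lipschitz on their domains if $\beta=N$. This fails for every $\beta>N$. For the latter regularizers we find the exact worst-case rate at every $\beta$. If they are also semialgebraic, we give necessary and sufficient stepsize conditions for almost sure convergence to stationarity.

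**Key words:** *momentum, stochastic gradient, canonical polyadic decomposition, almost sure convergence, lower bounds*

**Mathematics Subject Classification:** *15A69, 90C15, 90C26*

## 1 Introduction

The CPD approximates a tensor $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$, $N\ge2$, by a sum of $R$ rank-one terms. Collect the factors $A_{(n)}\in\mathbb R^{I_n\times R}$ in $x=(A_{(1)},\dots,A_{(N)})$, and let $\|\cdot\|$ be the Frobenius norm. The regularized least squares model is

$$\min_x\ \Phi(x):=f(x)+h(x),\tag{1.1}$$

where

$$f(x)=\frac12\Big\|\mathcal X-\sum_{r=1}^RA_{(1)}(:,r)\circ\cdots\circ A_{(N)}(:,r)\Big\|^2,\qquad h(x)=\sum_{n=1}^Nh_n(A_{(n)}).$$

Each $h_n$ is proper, closed and convex, and $D=\operatorname{dom}h$. A point is stationary exactly when the continuous residual

$$\rho(x)=\|x-\operatorname{Prox}_h(x-\nabla f(x))\|$$

is zero.

Fu et al. [7] proposed BrasCPD, which updates one random factor from a few sampled fibers. Wang, Cui and Han [16] added Polyak's momentum [12] to obtain mBrasCPD. Their Theorem 3.5 states that the expected square of a proximal residual has lower limit zero. It uses a bound $L$ on the block Lipschitz constants along the iterates. It also requires $\sum\alpha_k=\infty$ and $\sum\alpha_k\sigma_k^2<\infty$ for the stepsizes $\alpha_k$ and variances $\sigma_k^2$, which generally excludes a fixed batch size. For constant parameters, its momentum condition is $\alpha L+2\beta<1$.

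Several works relax parts of these hypotheses. Pu et al. [13] dispense with vanishing variance when there is no momentum. The methods in [9, 17] obtain faster rates by changing to variance-reduced estimators. For a single block and $\beta<1$, the works [6, 10] prove an $O(K^{-1/2})$ rate after $K$ iterations with a fixed batch size. The widest momentum range we know for the randomized block iteration is $\beta<\sqrt N$, obtained by Sun, Qiao and Li [14, Theorem 6] for convex problems with exact gradients. Sharp conditions of the form $\sum\alpha_k^p<\infty$ appear in [8, 11], where $p$ is an assumed moment of the noise. In our setting the noise is bounded, and the momentum itself produces heavy tails, of index

$$p=\frac{\log N}{\log\beta}\qquad(\beta>1).$$

In this paper, we determine the behavior of mBrasCPD for every $\beta\ge0$, with a fixed batch size and stepsizes decreasing to zero. Table 1 summarizes the results for bounded iterates and semialgebraic regularizers that are Lipschitz on their domains. One CPD instance shows that every entry is sharp.

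*Table 1: Exact stepsize conditions, and the best worst-case order of the averaged squared residual $\mathcal R_K$ defined in (3.1).*

| Momentum | Condition for $\rho(x_k)\to0$ almost surely | Order of $\mathcal R_K$ |
|---|---|---|
| $0\le\beta<1$ | $\sum\alpha_k=\infty,\ \alpha_k\log k\to0$ | $K^{-1/2}$ |
| $\beta=1$ | $\sum\alpha_k=\infty,\ \alpha_k\log^2k\to0$ | $K^{-1/2}$ |
| $1<\beta<\sqrt N$ | $\sum\alpha_k=\infty,\ \sum\alpha_k^p<\infty$ | $K^{-1/2}$ |
| $\beta=\sqrt N$ | $\sum\alpha_k=\infty,\ \sum\alpha_k^2<\infty$ | $(\log K/K)^{1/2}$ |
| $\sqrt N<\beta<N$ | $\sum\alpha_k=\infty,\ \sum\alpha_k^p<\infty$ | $K^{-(1-1/p)}$ |
| $\beta=N$ | $\sum\alpha_k\log(e/\alpha_k)=\infty,\ \sum\alpha_k<\infty$ | $1/\log K$ |
| $\beta>N$ | no stepsizes suffice | $1$ |

Section 2 recalls the algorithm and splits its trajectory into runs. Section 3 proves convergence, Section 4 proves sharpness, and Section 5 concludes.

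## 2 Algorithm

### 2.1 mBrasCPD

Let $J_n=\prod_{m\ne n}I_m$. Let $X_{(n)}\in\mathbb R^{J_n\times I_n}$ be the mode-$n$ unfolding of $\mathcal X$, and let $H_{(n)}$ be the Khatri–Rao product of the other factors, so that $f=\frac12\|X_{(n)}-H_{(n)}A_{(n)}^\top\|^2$. For a set $\mathcal F$ of $B$ row indices, put

$$G_{(n)}(x;\mathcal F)=\frac{J_n}{B}\big(A_{(n)}H_{(n)}(\mathcal F,:)^\top-X_{(n)}(\mathcal F,:)^\top\big)H_{(n)}(\mathcal F,:).\tag{2.1}$$

For uniformly sampled $\mathcal F$, this is an unbiased estimate of $\nabla_{A_{(n)}}f(x)$.

**Algorithm 1** (mBrasCPD [16]). Start from $x_{-1}=x_0\in D$. For $k=0,1,\dots$:

1. Draw a mode $n=\xi_k$ uniformly, and then a batch $\mathcal F_k$ of $B$ mode-$n$ fibers uniformly.
2. Leave the other factors unchanged and set
$$A^{k+1}_{(n)}=\operatorname{Prox}_{\alpha_kh_n}\Big(A^k_{(n)}-\alpha_kG_{(n)}(x_k;\mathcal F_k)+\beta_k\big(A^k_{(n)}-A^{k-1}_{(n)}\big)\Big).$$

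The estimator in [16] is printed without the factor $J_n$ but analyzed as unbiased. Without this factor, the substitution $A_{(n)}\mapsto\sqrt{J_n}A_{(n)}$ gives the above iteration with an unbiased estimator for $f+\sum_nJ_nh_n$ in the new variables. Theorems 3.5 and 3.6 apply to that version too, since they use only that $f$ is a polynomial and that the estimator is unbiased and locally bounded.

### 2.2 Runs

Let $\mathcal B_k$ be generated by the draws before step $k$. Write $h_n(x)$ for $h_n(A_{(n)})$, and let $g_k$ be the sampled gradient padded with zero blocks. Put

$$d_k=x_k-x_{k-1},\qquad \ell_k=\langle g_k,\cdot\rangle+h_{\xi_k},\qquad \chi_k=\mathbf 1\{\xi_k=\xi_{k-1}\},\quad\chi_0=0.$$

The optimality condition of step 2 is

$$d_{k+1}=\beta_k\chi_kd_k-\alpha_ku_k,\qquad u_k\in\partial\ell_k(x_{k+1}).\tag{2.2}$$

Thus momentum acts only when a mode is repeated, as observed in [15].

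A *run* is a maximal interval $\{s,\dots,t-1\}$ of steps with the same mode. Let $T_k=\min\{l\ge1:\chi_{k+l}=0\}$ be the number of steps from $k$ to the end of its run. The variables $\chi_{k+1},\chi_{k+2},\dots$ are i.i.d. Bernoulli$(1/N)$ and independent of $\mathcal B_{k+1}$. Hence $T_k$ is independent of $\mathcal B_{k+1}$ and is distributed as a variable $T$ with $\mathrm P(T\ge l)=N^{1-l}$.

For $\beta_k\equiv\beta$, define

$$w(l)=\sum_{i=0}^{l-1}\beta^i,\qquad z(l)=\sum_{i=1}^lw(i),\qquad \omega_k=\alpha_kw(T_k),\qquad \tau(s,t)=\sum_{k=s}^{t-1}\alpha_k.$$

The *weight* of a run is $\Lambda=\sum_{k=s}^{t-1}\omega_k$. For nonincreasing stepsizes, $\tau(s,t)\le\Lambda\le\alpha_sz(T_s)$. If $\beta<N$, then $\bar w:=\mathbb Ew(T)=N/(N-\beta)$.

## 3 Convergence Analysis

We begin with the assumptions and four lemmas.

**Assumption 3.1.** $\beta_k\equiv\beta\ge0$, $1\ge\alpha_0\ge\alpha_1\ge\dots>0$, and $\alpha_k\to0$.

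**Assumption 3.2.** The iterates lie in a fixed bounded set.

This plays the role of the uniform constant $L$ in [16], and it is automatic when $D$ is bounded.

**Assumption 3.3.** Each $h_n$ is Lipschitz on bounded subsets of its domain.

Indicators of closed convex sets, norms, squared norms and their sums all qualify. No assumption is made on the variance.

For $q\in\{1,2\}$ and $0<\alpha\le1$, let

$$\psi_q(\alpha)=\begin{cases}\alpha^q,&\beta^q<N,\\ \alpha^q\log(e/\alpha),&\beta^q=N,\\ \alpha^p,&\beta^q>N,\end{cases}\qquad \mathcal R_K=\frac{\sum_{k<K}\psi_1(\alpha_k)\,\mathbb E\rho(x_k)^2}{\sum_{k<K}\psi_1(\alpha_k)}.\tag{3.1}$$

For $\beta<N$, $\mathcal R_K$ is the usual stepsize-weighted average. The conditions in Table 1 are

$$\sum_k\psi_1(\alpha_k)=\infty\tag{3.2}$$

and

$$\alpha_k\log k\to0\ \text{ if }\beta<1,\qquad\alpha_k\log^2k\to0\ \text{ if }\beta=1,\qquad\sum_k\alpha_k^p<\infty\ \text{ if }\beta>1.\tag{3.3}$$

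*Reduction to a bounded domain.* Fix $r>0$ and add to each $h_n$ the indicator of a sufficiently large ball. On the event $\sup_k\|x_k\|\le r$, this changes neither the iterates nor their residuals, because all minimizers involved already lie in the ball. It also preserves Assumption 3.3 and semialgebraicity. So we take $D$ bounded in Lemmas 3.1 and 3.3 and in the proofs of Theorems 3.5 and 3.6.

Then $g_k$ is uniformly bounded and each $h_n$ is bounded below. Under Assumption 3.3, $D$ is compact and all $\ell_k$ are $M$-Lipschitz on $D$ for one constant $M$. The positive constants $c,C$, and those implied by $\asymp$, do not depend on $k$, $K$ or the stepsizes.

Following [4], we use a Moreau envelope. Let $L>0$ be a Lipschitz constant of $\nabla f$ on $D$, let $\lambda=1/(2L)$, and put

$$\varphi(x)=\min_y\Big\{\lambda\Phi(y)+\tfrac12\|y-x\|^2\Big\}.$$

The minimizer $\hat x$ is unique by strong convexity. The function $\varphi$ is bounded and Lipschitz on $D$, and

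$$\varphi(x')-\varphi(x)\le\tfrac12\|x'-\hat x\|^2-\tfrac12\|x-\hat x\|^2.\tag{3.4}$$

Set $Y_k=\ell_k(x_k)-\ell_k(\hat x_k)$, which is $\mathcal B_{k+1}$-measurable.

**Lemma 3.1.** *The map $x\mapsto\hat x$ is $2$-Lipschitz, and $\mathbb E[Y_k\mid\mathcal B_k]\ge c\rho(x_k)^2$.*

*Proof.* We have $v:=2L(x-\hat x)-\nabla f(\hat x)\in\partial h(\hat x)$. Monotonicity of $\partial h$ gives $\langle x-x',\hat x-\hat x'\rangle\ge\frac12\|\hat x-\hat x'\|^2$, which proves the first claim. Since $\hat x=\operatorname{Prox}_h(\hat x+v)$, nonexpansiveness gives $\rho(x)\le(2+3L)\|x-\hat x\|$ for $x\in D$. Finally, at $x=x_k$,

$$N\,\mathbb E[Y_k\mid\mathcal B_k]=\langle\nabla f(x),x-\hat x\rangle+h(x)-h(\hat x)\ge\langle\nabla f(x)+v,x-\hat x\rangle\ge L\|x-\hat x\|^2.\qquad\square$$

**Lemma 3.2.** *For $q\in\{1,2\}$ and $0<\alpha\le1$,*

$$\mathbb E\big[(\alpha w(T))^q\,\mathbf 1\{\alpha z(T)\le1\}\big]\asymp\mathbb E\min\{1,\alpha z(T)\}^q\asymp\psi_q(\alpha).$$

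*Proof.* The first expectation is at most the second. If $\beta^q<N$, then $\mathbb Ez(T)^q<\infty$ gives the upper bound, and the event $T=1$ gives the lower bound.

Otherwise $\beta>1$ and $w(l)\asymp z(l)\asymp\beta^l$. Let $m\ge1$ be the largest integer with $\alpha z(m)\le1$, so $\beta^m\asymp1/\alpha$. In both expectations the event $T\le m$ contributes an amount of order $\alpha^q\sum_{l=1}^m(\beta^q/N)^l\asymp\psi_q(\alpha)$. Also $\mathrm P(T>m)=N^{-m}\asymp\alpha^p\le\psi_q(\alpha)$. $\square$

The next lemma is the key estimate. Whatever the size of $\beta$, a whole run behaves like steps without momentum with stepsizes $\omega_k$.

**Lemma 3.3.** *Under Assumptions 3.1 and 3.3, every run $\{s,\dots,t-1\}$ of weight $\Lambda$ satisfies*

$$\sum_{k=s}^{t-1}\|d_{k+1}\|\le M\Lambda,\qquad\varphi(x_t)-\varphi(x_s)\le-\sum_{k=s}^{t-1}\omega_kY_k+4M^2\Lambda^2.$$

*Proof.* All sums are over the run. By convexity, $\langle u_k,d_{k+1}\rangle\ge\ell_k(x_{k+1})-\ell_k(x_k)\ge-M\|d_{k+1}\|$. Taking the inner product of (2.2) with $d_{k+1}$ therefore gives

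$$\|d_{k+1}\|\le\beta\chi_k\|d_k\|+M\alpha_k.$$

Define $S_s=0$ and $S_{k+1}=\beta S_k+M\alpha_k$. Then $\|d_{k+1}\|\le S_{k+1}$ and $\sum S_{k+1}=M\Lambda$, which proves the first claim.

Let $W_k=w(t-k)$. Since $S_{k+1+i}\ge\beta^iS_{k+1}$, we have $W_kS_{k+1}\le M\Lambda$. Put $e_s=0$ and $e_{k+1}=(W_k-1)d_{k+1}$. Then $e_t=0$ and $\|e_k\|\le M\Lambda$. From $W_{k-1}=1+\beta W_k$, $\chi_s=0$ and (2.2),

$$\omega_ku_k=e_k-e_{k+1}-d_{k+1}.$$

Summation by parts yields

$$\begin{aligned}\sum\omega_k\langle u_k,x_{k+1}-\hat x_s\rangle&=\sum\langle e_k,d_{k+1}\rangle-\sum\langle d_{k+1},x_{k+1}-\hat x_s\rangle\\&\le M^2\Lambda^2+\tfrac12\|x_s-\hat x_s\|^2-\tfrac12\|x_t-\hat x_s\|^2.\end{aligned}$$

On the other hand, by Lemma 3.1,

$$\langle u_k,x_{k+1}-\hat x_s\rangle\ge\ell_k(x_{k+1})-\ell_k(\hat x_s)\ge Y_k-M\|d_{k+1}\|-2M\|x_k-x_s\|\ge Y_k-3M^2\Lambda.$$

Combining these two inequalities with (3.4) proves the second claim. $\square$

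The weights $\omega_k$ depend on future draws. The following law of large numbers replaces them by their means.

**Lemma 3.4.** *Let Assumption 3.1 and (3.3) hold with $\beta<N$. Let $Z_k$ be uniformly bounded and $\mathcal B_{k+1}$-measurable, and put $\bar Z_k=\mathbb E[Z_k\mid\mathcal B_k]$. Almost surely $\alpha_kz(T_k)\to0$, and for every $\varepsilon>0$ all sufficiently large run starts $s<t$ satisfy*

$$\Big|\sum_{k=s}^{t-1}(\omega_kZ_k-\bar w\alpha_k\bar Z_k)\Big|\le\varepsilon(1+\tau(s,t)).$$

*Proof.* The order of $z(l)$ is $l$, $l^2$ or $\beta^l$ in the three cases of (3.3). Hence $\sum_k\mathrm P(\alpha_kz(T)>\delta)<\infty$ for every $\delta>0$, and the Borel–Cantelli lemma gives the first claim.

The terms of this series are nonincreasing, so they are $o(1/k)$. For $l_k=\lceil\log_Nk\rceil$ we have $\mathrm P(T\ge l_k)\ge1/k$. Therefore

$$\alpha_kz(l_k)\to0,\quad\text{and in particular}\quad\alpha_k\log k\to0.\tag{3.5}$$

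Assume $|Z_k|\le1$ and fix $\varepsilon$. As $\beta<N$, there are $\eta>0$ and an integer $m$ with $\mathbb E[z(T)e^{\eta T};T>m]\le\varepsilon$.

*Terms with $T_k\le m$.* Let

$$U_k=\omega_k\mathbf 1\{T_k\le m\}Z_k-\alpha_k\mathbb E[w(T);T\le m]\,\bar Z_k.$$

This variable is $\mathcal B_{k+m+1}$-measurable, has mean zero given $\mathcal B_k$, and satisfies $|U_k|\le2w(m)\alpha_k$. Fix $j$, and put $\varepsilon'=\varepsilon/(m+1)$ and $\theta=\varepsilon'/(2w(m)^2\alpha_j)$. Hoeffding's lemma gives $\mathbb E[e^{\pm\theta U_k}\mid\mathcal B_k]\le e^{\theta\varepsilon'\alpha_k}$ for $k\ge j$.

Consider the partial sums of $\pm U_k-\varepsilon'\alpha_k$ over $k\ge j$ in one residue class modulo $m+1$. By the maximal inequality for nonnegative supermartingales, they ever exceed $\varepsilon'$ with probability at most $e^{-\theta\varepsilon'}$. This is summable in $j$ by (3.5). So almost surely $|\sum_{k=s}^{t-1}U_k|\le\varepsilon(1+\tau(s,t))$ for all large $s<t$.

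*Terms with $T_k>m$.* Put $\delta=\eta\varepsilon/(2\log N)$ and

$$\Delta_r=\alpha_rz(T_r)\mathbf 1\{T_r>m,\ \alpha_rz(T_r)\le\delta\}.$$

For large run starts $s<t$, the sum $\sum_{k=s}^{t-1}\omega_k\mathbf 1\{T_k>m\}$ is at most the sum of $\Delta_r$ over the run starts $r\in[s,t)$.

Take $j$ so large that $\alpha_jz(l_j)\le\delta$, and now let $\theta=(2/\varepsilon)\log j$, so that $\theta\delta\le\eta l_j$. We claim that $\theta\Delta_r\le\eta T_r$ for $r\ge j$. This is clear if $T_r\ge l_j$. If $T_r<l_j$, then $\Delta_r\le\delta T_r/l_j$ because $z(l)/l$ is nondecreasing, and the claim follows. Using $e^y\le1+ye^y$, we get $\mathbb Ee^{\theta\Delta_r}\le e^{\theta\varepsilon\alpha_r}$.

Let $r_1<r_2<\cdots$ be the run starts from $j$ on. Given $r_1,\dots,r_i$, the length $T_{r_i}$ is distributed as $T$. Hence $\exp\big(\theta\sum_{i\le n}(\Delta_{r_i}-\varepsilon\alpha_{r_i})\big)$ is a supermartingale in $n$. The sums $\sum_{i\le n}(\Delta_{r_i}-\varepsilon\alpha_{r_i})$ thus ever exceed $\varepsilon$ with probability at most $e^{-\theta\varepsilon}=j^{-2}$. By Borel–Cantelli, the terms with $T_k>m$ eventually contribute at most $\varepsilon(1+\tau(s,t))$.

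Since $0\le\bar w-\mathbb E[w(T);T\le m]\le\varepsilon$, the assertion holds with $3\varepsilon$ in place of $\varepsilon$. Letting $\varepsilon$ run through a null sequence completes the proof. $\square$

We can now prove the two main results.

**Theorem 3.5.** *Let Assumptions 3.1 and 3.2 hold, with any batch size.*

*(i) Under Assumption 3.3, for every $\beta\ge0$ and $K\ge1$,*

$$\mathcal R_K\le C\,\frac{1+\sum_{k<K}\psi_2(\alpha_k)}{\sum_{k<K}\psi_1(\alpha_k)}.\tag{3.6}$$

*(ii) Let (3.2) hold. Suppose that either $\beta<N$, or $\beta=N$ and Assumption 3.3 holds. Then $\mathcal R_K\to0$. In particular, $\liminf_k\mathbb E\rho(x_k)^2=0$.*

*Proof.* (i) Put $\tilde\omega_k=\omega_k\mathbf 1\{\alpha_kz(T_k)\le1\}$. Within a run, $\alpha_kz(T_k)$ is nonincreasing and bounds the sum of the weights from $k$ on. So the $\tilde\omega_k$ of one run sum to at most $1$. Every run satisfies

$$\varphi(x_t)-\varphi(x_s)+\sum_{k=s}^{t-1}\tilde\omega_kY_k\le C\min\{1,\alpha_sz(T_s)\}^2.$$

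Indeed, this follows from Lemma 3.3 if $\alpha_sz(T_s)\le1$, and from the boundedness of $\varphi$ and $Y_k$ otherwise. Sum over the runs that start before $K$. The terms with $k\ge K$ belong to one run and contribute a bounded amount, so

$$\sum_{k<K}\tilde\omega_kY_k\le C+C\sum_{k<K}\min\{1,\alpha_kz(T_k)\}^2.$$

Since $T_k$ is independent of $\mathcal B_{k+1}$, we have $\mathbb E[\tilde\omega_kY_k]=\mathbb E\tilde\omega_k\,\mathbb EY_k$. Lemmas 3.1 and 3.2 now give (3.6).

(ii) If $\beta=N$, then $\psi_2(\alpha_k)/\psi_1(\alpha_k)=1/\log(e/\alpha_k)\to0$, and (i) applies.

Let $\beta<N$, with general $h_n$. The variables below take finitely many values, so they are integrable. Put $\tau_K=\tau(0,K)$ and $Q_K=\sum_{k<K}\mathbb E\|d_{k+1}\|^2$. Fix $x^\circ$ in the relative interior of $D$. Let $(\Theta,y_k)$ be either $(\varphi,\hat x_k)$ or $(\frac12\|\cdot-x^\circ\|^2,x^\circ)$. In analogy with the auxiliary points of [6, 10], consider the bounded sequence

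$$V_k=\Theta(x_k)+(\bar w-1)\langle x_k-y_k,d_k\rangle.$$

By (3.4) and Lemma 3.1 in the first case, and directly in the second,

$$V_{k+1}-V_k\le\langle x_k-y_k,\bar wd_{k+1}-(\bar w-1)d_k\rangle+C\|d_{k+1}\|^2.$$

Since $\bar w\beta/N=\bar w-1$, the inner product has expectation $-\bar w\alpha_k\mathbb E\langle x_k-y_k,u_k\rangle$ by (2.2). Also $\alpha_k\|u_k\|\le\beta\|d_k\|+\|d_{k+1}\|$. Summing, we obtain

$$\sum_{k<K}\alpha_k\mathbb E\langle u_k,x_{k+1}-y_k\rangle\le C(1+Q_K).\tag{3.7}$$

We first show that $Q_K=o(\tau_K)$, using a classical interior-point estimate (see [3]). Let $\Pi$ be the orthogonal projector onto the subspace parallel to the affine hull of $D$. All $h_n$ are bounded on a relative ball of some radius $\delta>0$ around $x^\circ$. Testing the subgradient inequality for $u_k$ on this ball gives

$$\langle u_k,x_{k+1}-x^\circ\rangle\ge\delta\|\Pi u_k\|-C.$$

Let $b_k=(\|d_{k+1}\|-\beta\chi_k\|d_k\|)_+$. Applying $\Pi$ to (2.2) shows that $b_k\le\alpha_k\|\Pi u_k\|$. Hence (3.7) implies

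$$\sum_{k<K}\mathbb Eb_k\le C(1+\tau_K+Q_K).\tag{3.8}$$

By nonexpansiveness, we also have

$$b_k\le\pi_k:=C\alpha_k+\sup_{x\in D}\|\operatorname{Prox}_{\alpha_kh}(x)-x\|.$$

Here $\pi_k\to0$. To see this, use $\|\operatorname{Prox}_{\alpha h}(x)-x\|^2\le\|y-x\|^2+2\alpha(h(y)-\inf h)$ with $y$ in an arbitrarily fine finite net of $D$.

Choose $\nu\in(1,2]$ with $\beta^\nu<N$. Since $\chi_k$ is independent of $d_k$,

$$(\mathbb E\|d_{k+1}\|^\nu)^{1/\nu}\le\beta N^{-1/\nu}(\mathbb E\|d_k\|^\nu)^{1/\nu}+(\mathbb Eb_k^\nu)^{1/\nu}.$$

Minkowski's inequality gives $\sum_{k<K}\mathbb E\|d_{k+1}\|^\nu\le C\sum_{k<K}\mathbb Eb_k^\nu$. As $D$ is bounded, (3.8) yields, for every $\varepsilon>0$,

$$Q_K\le C\sum_{k<K}\pi_k^{\nu-1}\mathbb Eb_k\le\varepsilon(1+\tau_K+Q_K)+O(1)\qquad(K\to\infty).$$

Thus $Q_K=o(\tau_K)$.

Now use (3.7) with $y_k=\hat x_k$. By convexity,

$$\langle u_k,x_{k+1}-\hat x_k\rangle\ge Y_k+\langle g_k,d_{k+1}\rangle+h(x_{k+1})-h(x_k).$$

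Monotonicity of the stepsizes gives $\sum_{k<K}\alpha_k(h(x_k)-h(x_{k+1}))\le h(x_0)-\inf h$. By Lemma 3.1,

$$\sum_{k<K}\alpha_k\mathbb E\rho(x_k)^2\le C\Big(1+Q_K+\sum_{k<K}\alpha_k^2\Big)=o(\tau_K).\qquad\square$$

**Theorem 3.6.** *Let Assumptions 3.1 and 3.3 and conditions (3.2) and (3.3) hold, with any batch size. If $\beta\le\sqrt N$, suppose also that the $h_n$ are semialgebraic or that $\sum_k\psi_2(\alpha_k)<\infty$. Then, almost surely on the event $\sup_k\|x_k\|<\infty$,*

$$\lim_{k\to\infty}\rho(x_k)=0,$$

*and every accumulation point of $\{x_k\}$ is stationary.*

*Proof.* The event is the union of the events $\sup_k\|x_k\|\le r$ over integers $r$, so we may take $D$ compact. For $\beta>\sqrt N$, condition (3.3) says exactly that $\sum\psi_2(\alpha_k)<\infty$. Two cases therefore suffice.

*Case 1: $\sum\psi_2(\alpha_k)<\infty$.* By Lemma 3.2, $\alpha_kz(T_k)\to0$ almost surely. So the run weights tend to zero, and eventually $\tilde\omega_k=\omega_k$. By (3.6), $\sum\psi_1(\alpha_k)\mathbb E\rho(x_k)^2<\infty$. With (3.2), this gives $\liminf\rho(x_k)=0$ almost surely. By independence and Lemma 3.2, it also gives $\sum\tilde\omega_k\rho(x_k)^2<\infty$ almost surely.

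Suppose $\limsup\rho(x_k)>2\gamma>0$. Then there are arbitrarily large $s<t$ with $\rho(x_s)>2\gamma$, $\rho(x_t)<\gamma$, and $\rho(x_k)\ge\gamma$ for $s\le k<t$. Along these pairs $\sum_{k=s}^{t-1}\omega_k\to0$. Lemma 3.3 gives $\|x_t-x_s\|\le M\sum_{k=s}^{t-1}\omega_k+o(1)\to0$. This contradicts the uniform continuity of $\rho$ on $D$.

*Case 2: $\beta\le\sqrt N$ and the $h_n$ are semialgebraic.* Sum Lemma 3.3 over runs, and apply Lemma 3.4 with $Z_k=1$ and with $Z_k=Y_k$. The run weights tend to zero, so the terms $\Lambda^2$ sum to $o(1)(1+\tau(s,t))$. Almost surely, for every $\varepsilon\in(0,1)$ and all large $s<t$,

$$\|x_t-x_s\|\le\varepsilon+C\tau(s,t),\qquad\varphi(x_t)-\varphi(x_s)\le\varepsilon+\sum_{k=s}^{t-1}\alpha_k\big(\varepsilon-c\rho(x_k)^2\big),\tag{3.9}$$

with $c,C$ independent of $\varepsilon$. Here $s$ and $t$ need not be run starts, since moving them to the starts of their runs changes each side by $o(1)$.

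We finish by a standard argument (compare [1, 5]). A lower semicontinuous semialgebraic function has finitely many Clarke critical values [2]. At a stationary point $\hat x=x$ and $\varphi=\lambda\Phi$. So $\varphi$ takes finitely many values on $\{\rho=0\}$.

Suppose $\varphi(x_k)$ does not converge. Choose $c_1<c_2$ strictly between its lower and upper limits so that $[c_1,c_2]$ contains none of these values. By compactness, $\rho\ge\gamma>0$ on $D\cap\varphi^{-1}[c_1,c_2]$. Since $d_k\to0$, there are arbitrarily large $s<t$ with $\varphi(x_k)\in[c_1,c_2]$ for $s\le k\le t$ and $\varphi(x_t)-\varphi(x_s)\ge(c_2-c_1)/2$. This contradicts (3.9) for small $\varepsilon$. Hence $\varphi(x_k)$ converges.

Finally, suppose $\rho(x_s)\ge2\gamma>0$ for infinitely many $s$. By (3.9) and uniform continuity, there is $\delta>0$ such that, for large such $s$, $\rho(x_k)\ge\gamma$ whenever $k\ge s$ and $\tau(s,k)\le2\delta$. By (3.2) we can choose $t$ with $\delta\le\tau(s,t)\le2\delta$. Then

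$$\varphi(x_t)-\varphi(x_s)\le\varepsilon(1+2\delta)-c\gamma^2\delta.$$

For small $\varepsilon$ this contradicts the convergence of $\varphi(x_k)$. $\square$

The theorem in [16] also allows stepsizes that do not vanish. It uses the residual

$$P_k=\alpha_k^{-1}\big(x_k-\operatorname{Prox}_{\alpha_kh}(x_k-\alpha_k\nabla f(x_k)+\beta_kd_k)\big).$$

For completeness, we cover that setting by adapting the argument of [14]. Assumptions 3.1–3.3 are not needed here.

**Proposition 3.7.** *Let $\Phi$ be bounded below, and let $\lambda_{\max}(H_{(n)}^\top H_{(n)})\le L$ along the iterates. Suppose the conditional variance of $g_k$ given $\mathcal B_k,\xi_k$ is at most $\sigma_k^2$, with $\sum\alpha_k\sigma_k^2<\infty$. Put $\alpha_{-1}=0$. If $\beta_k\ge0$ and, for some $\varepsilon>0$ and all $k$,*

$$\alpha_kL+N^{-1/2}\big(\beta_{k+1}+\beta_k\alpha_{k-1}/\alpha_k\big)\le2-\varepsilon,$$

*then $\sum\alpha_k\mathbb E\|P_k\|^2<\infty$.*

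Condition (3.12) of [16] implies this condition with $\varepsilon=1$.

*Proof.* Let $v_k=d_{k+1}/\alpha_k$ and $v_{-1}=0$. Let $\delta_k$ be the gradient error, and let $\bar v_k$ be block $\xi_k$ of $-P_k$. Then $\|v_k-\bar v_k\|\le\|\delta_k\|$ and $\mathbb E\langle\delta_k,\bar v_k\rangle=0$, so $|\mathbb E\langle\delta_k,v_k\rangle|\le\sigma_k^2$. The block descent inequality and (2.2) give

$$\Phi(x_{k+1})-\Phi(x_k)\le-\alpha_k\langle\delta_k,v_k\rangle+\alpha_{k-1}\beta_k\chi_k\langle v_{k-1},v_k\rangle-\alpha_k(1-\alpha_kL/2)\|v_k\|^2.$$

As $\chi_k$ is independent of $v_{k-1}$, the Cauchy–Schwarz inequality gives

$$2\,\mathbb E[\chi_k\langle v_{k-1},v_k\rangle]\le N^{-1/2}\big(\mathbb E\|v_{k-1}\|^2+\mathbb E\|v_k\|^2\big).$$

Summation shows that $\sum\alpha_k\mathbb E\|v_k\|^2<\infty$. Finally, $\mathbb E\|P_k\|^2=N\,\mathbb E\|\bar v_k\|^2\le2N(\mathbb E\|v_k\|^2+\sigma_k^2)$. $\square$

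**Remark 3.8.** Let $\bar\alpha\in(0,1]$ solve $\psi_2(\bar\alpha)=1/K$. Taking $\alpha_k=\bar\alpha$ for $k<K$ in (3.6) gives $\mathcal R_K\le C/(K\psi_1(\bar\alpha))$. These are the orders in Table 1.

No schedule improves the right side of (3.6) by more than a constant factor. Indeed, $\psi_1$ and $\psi_2/\psi_1$ are nondecreasing, so $\psi_1(\alpha)\le\psi_1(\bar\alpha)(1+K\psi_2(\alpha))$ on $(0,1]$. Hence

$$\sum_{k<K}\psi_1(\alpha_k)\le K\psi_1(\bar\alpha)\Big(1+\sum_{k<K}\psi_2(\alpha_k)\Big).$$

## 4 Examples and Lower Bounds

In this section, Assumption 3.1 holds and the batch size is fixed.

### 4.1 Box constraints

Call $x^*$ *noisy* if the following hold for some mode $n$, some entry of $A^*_{(n)}$ and some batch $\mathcal F$:

- $h_n$ is the indicator of a possibly unbounded box, such as the nonnegative orthant;
- the entry lies strictly between its bounds;
- the same entry of $G_{(n)}(x^*;\mathcal F)$ is nonzero.

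**Proposition 4.1.** *If (3.3) fails, then almost surely $\{x_k\}$ does not converge to a noisy point.*

*Proof.* Consider a path converging to a noisy point. Eventually the chosen entry is never clipped. The same entry of the sampled gradient is bounded by some $\Gamma$, and for the batch $\mathcal F$ it has a fixed sign and modulus at least some $\gamma>0$. We contradict convergence using events that hold almost surely for all the finitely many pairs $(n,\mathcal F)$.

Let $\beta\le1$. Let $\pi$ be the probability of drawing $(n,\mathcal F)$, and put $l=\lfloor\log k/(2\log(1/\pi))\rfloor$. A given string of $l+1$ steps consists of another mode followed by $l$ draws of $(n,\mathcal F)$ with probability at least $k^{-1/2}/2$. The interval $[k/2,k)$ contains at least $ck/\log k$ disjoint strings. By Borel–Cantelli, it contains one of this type for all large $k$. During these $l$ steps the entry moves by at least $\gamma\alpha_kz(l)$. This does not tend to zero when (3.3) fails.

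Let $\beta>1$, and let $s_1<s_2<\cdots$ be the starts of the mode-$n$ runs. By the strong law of large numbers, $s_i\le\kappa i$ eventually, for a deterministic integer $\kappa$. Fix $m\ge1$. Consider the event that $\alpha_{\kappa i}\beta^{T_{s_i}}\ge1$ and that the first $\min\{m,T_{s_i}\}$ batches of the $i$th such run equal $\mathcal F$. These events are independent and have probabilities at least $c_m\alpha_{\kappa i}^p$, with $c_m>0$. By monotonicity $\sum_i\alpha_{\kappa i}^p=\infty$. So almost surely, for every $m$, infinitely many of them occur.

On such a late run, (2.2) shows that the last increment of the entry has modulus at least

$$\alpha_{s_i}\beta^{T_{s_i}-1}\Big(\gamma-\Gamma\sum_{j\ge m}\beta^{-j}\Big)\ge\frac{\gamma}{2\beta},$$

provided $m$ is large. This again contradicts convergence. $\square$

### 4.2 A rank-one instance

Let $\mathcal X$ have size $1\times2\times1\times\cdots\times1$ and entries $\frac14,-\frac14$, and let $R=B=1$. Let $h_1$, $h_2$ and $h_n$ for $n\ge3$ be the indicators of $[-1,1]$, $\{(\frac14,\frac14)^\top\}$ and $\{1\}$, respectively. Write $a_k=A^k_{(1)}$ and start from $a_0=1$. On $D$,

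$$f=\frac{1+a^2}{16},\qquad\rho=\frac{|a|}8,\qquad G_{(1)}=\frac{a-\zeta}8,$$

where $\zeta$ is a uniform random sign. Assumptions 3.2 and 3.3 hold with $M=1/4$, and the regularizers are semialgebraic.

**Theorem 4.2.** *On this instance, the following hold for all stepsizes satisfying Assumption 3.1.*

*(i) For every $\beta\ge0$ and $K\ge1$,*

$$\mathcal R_K\ge c\min\Big\{1,\ \frac{1+\sum_{k<K}\psi_2(\alpha_k)}{\sum_{k<K}\psi_1(\alpha_k)}\Big\}.$$

*(ii) If $\beta>N$, then $\liminf_k\mathbb E\rho(x_k)^2>0$.*

*(iii) $\rho(x_k)\to0$ almost surely if and only if (3.2) and (3.3) hold.*

*Proof.* Consider a mode-1 run $\{s,\dots,t-1\}$ with $a_s=a$. Let $\mathbb E_\zeta$ be the expectation over its signs, with $s,t,a$ fixed. We claim that

$$\mathbb E_\zeta a_t^2\ge\big(1-2\min\{1,\alpha_sz(T_s)\}\big)a^2+\frac{\omega_s^2}{100}\mathbf 1\{\alpha_sz(T_s)\le1\}.\tag{4.1}$$

This is trivial if $\alpha_sz(T_s)>1$. So assume $\Lambda\le\alpha_sz(T_s)\le1$.

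If $|a|>1/2$, then $|a_t-a|\le\Lambda/4$ gives $a_t^2\ge(1-\Lambda)a^2\ge(1-2\Lambda)a^2+\Lambda/4$. Since $\Lambda\ge\omega_s^2$, (4.1) follows.

If $|a|\le1/2$, the majorants $S_k$ in Lemma 3.3 show that every point to be projected lies within $1/4$ of $a$. The projection is thus inactive, and

$$a_j=a-\frac18\sum_{k=s}^{j-1}\alpha_kw(j-k)(a_k-\zeta_k),\qquad s\le j\le t.$$

Taking means gives $\max_j|\mathbb E_\zeta a_j|\le8|a|/7$, and then $|\mathbb E_\zeta a_t-a|\le\Lambda|a|/7$. Multiplying by $\zeta_s$ before taking means gives $\max_j|\mathbb E_\zeta[a_j\zeta_s]|\le\omega_s/7$, and then

$$\mathbb E_\zeta[a_t\zeta_s]\ge\frac{\omega_s}8-\frac{\omega_s}{56}\ge\frac{\omega_s}{10}.$$

Bessel's inequality $\mathbb E_\zeta a_t^2\ge(\mathbb E_\zeta a_t)^2+(\mathbb E_\zeta[a_t\zeta_s])^2$ proves (4.1).

Let $\tilde a_k$ be the value of $a_j$ at the first run start $j\ge k$. Let $E_k$ be the event that a mode-1 run starts at $k$, so $\mathrm P(E_k)\ge1/(2N)$. Outside $E_k$ we have $\tilde a_{k+1}=\tilde a_k$. On $E_k$ we have $\tilde a_k=a_k$ and $\tilde a_{k+1}=a_{k+T_k}$. Since $T_k$ is independent of $(a_k,E_k)$, inequality (4.1) and Lemma 3.2 give

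$$\mathbb E\tilde a_{k+1}^2\ge\mathbb E\tilde a_k^2-C\psi_1(\alpha_k)\min\{\mathbb Ea_k^2,\mathbb E\tilde a_k^2\}+c\psi_2(\alpha_k).\tag{4.2}$$

(i) As $\tilde a_K^2\le1=\tilde a_0^2$, summing (4.2) gives

$$\sum_{k<K}\psi_1(\alpha_k)\mathbb Ea_k^2\ge c\sum_{k<K}\psi_2(\alpha_k).$$

A run starting at $j$, or any part of it, moves $a$ by at most $2\min\{1,\alpha_jz(T_j)\}$. So $\mathbb E|a_k-1|\le C\sum_{j<k}\psi_1(\alpha_j)$, and $\mathbb Ea_k^2\ge1/4$ as long as this bound is at most $1/2$. Hence also

$$\sum_{k<K}\psi_1(\alpha_k)\mathbb Ea_k^2\ge c\min\Big\{1,\sum_{k<K}\psi_1(\alpha_k)\Big\}.$$

Adding the two bounds proves (i).

(ii) Here $\psi_1=\psi_2$. For large $k$, (4.2) bounds $\mathbb E\tilde a_{k+1}^2$ below by a strict convex combination of $\mathbb E\tilde a_k^2$ and $c/C$. So $\liminf\mathbb E\tilde a_k^2>0$.

With probability at least $1-2N^{-l}$, the run containing $k$ lies in $[k-l,k+l]$, and then $|a_k-\tilde a_k|\le\alpha_{k-l}z(2l+1)$. Thus $a_k-\tilde a_k\to0$ in probability. Both sequences are bounded, so (ii) follows.

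(iii) Sufficiency is Theorem 3.6. The only stationary point, $a=0$, is noisy, so (3.3) is necessary by Proposition 4.1.

If (3.2) fails, choose $j$ with $\sum_{k\ge j}2\,\mathbb E\min\{1,\alpha_kz(T_k)\}\le1/4$. With positive probability, mode 1 is not drawn before step $j$. This event is independent of $(T_k)_{k\ge j}$. Given it, Markov's inequality shows that $a_k\ge1/2$ for all $k$ with probability at least $1/2$. $\square$

Together with Remark 3.8, this proves that all entries of Table 1 are sharp.

**Remark 4.3.** The residual $P_k$ of [16] cannot replace $\rho$ when the batch size is fixed and $\beta>0$. On this instance, condition on $\xi_{k-2}\ne1$. If $|a_{k-1}|>1/2$ and $\xi_{k-1}\ne1$, then $\|P_k\|\ge1/16$. If $|a_{k-1}|\le1/2$ and $\xi_{k-1}=1$, then for large $k$ the first block of $P_k$ equals

$$\frac{a_k}8+\frac{\beta\alpha_{k-1}}{8\alpha_k}(a_{k-1}-\zeta_{k-1}).$$

Its two possible values differ by at least $\beta/4-o(1)$. Hence $\liminf\mathbb E\|P_k\|^2>0$, even when $x_k$ converges almost surely to the minimizer.

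## 5 Conclusion

With a fixed batch size and diminishing stepsizes, $\beta=N$ is the exact momentum threshold of mBrasCPD, and the $K^{-1/2}$ rate is attainable exactly when $\beta<\sqrt N$. The almost sure stepsize conditions and all the rates are sharp on a single instance.

These results concern the update as defined in [16], in which momentum is lost when the mode changes. They do not assert that a larger $\beta$ is faster. We have not proved boundedness of the iterates on unbounded domains, convergence to a single point, or convergence of the adaptive variant mAdaCPD.

## References

[1] M. Benaïm, Dynamics of stochastic approximation algorithms, *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709 (1999) 1–68.

[2] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.* 18 (2007) 556–572.

[3] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

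[4] D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.* 29 (2019) 207–239.

[5] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, Stochastic subgradient method converges on tame functions, *Found. Comput. Math.* 20 (2020) 119–154.

[6] Q. Deng and W. Gao, Minibatch and momentum model-based methods for stochastic weakly convex optimization, arXiv:2106.03034 (2021).

[7] X. Fu, S. Ibrahim, H. Wai, C. Gao, and K. Huang, Block-randomized stochastic proximal gradient for low-rank tensor factorization, *IEEE Trans. Signal Process.* 68 (2020) 2170–2185.

[8] R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu, and B. Zhang, Stability and last-iterate stationarity of stochastic momentum methods under local moment bounds, arXiv:2504.12601 (2025).

[9] Z. Liu, Q. Wang, C. Cui, and Y. Xia, Inertial accelerated stochastic mirror descent for large-scale generalized tensor CP decomposition, arXiv:2402.15771 (2024).

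[10] V. V. Mai and M. Johansson, Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization, arXiv:2002.05466 (2020).

[11] H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen, and S. T. Maguluri, Almost sure convergence of stochastic approximation: An interplay of noise and step size, arXiv:2602.10580 (2026).

[12] B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.* 4 (1964) 1–17.

[13] W. Pu, S. Ibrahim, X. Fu, and M. Hong, Stochastic mirror descent for low-rank tensor decomposition under non-Euclidean losses, arXiv:2104.14562 (2021).

[14] T. Sun, L. Qiao, and D. Li, Non-ergodic complexity of convex proximal inertial gradient descents, arXiv:1801.07389 (2018).

[15] T. Sun, P. Yin, D. Li, C. Huang, L. Guan, and H. Jiang, Non-ergodic convergence analysis of heavy-ball algorithms, arXiv:1811.01777 (2018).

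[16] Q. Wang, C. Cui, and D. Han, A momentum block-randomized stochastic algorithm for low-rank tensor CP decomposition, *Pac. J. Optim.* 17 (2021) 433–452.

[17] Q. Wang, C. Cui, and D. Han, Accelerated doubly stochastic gradient descent for tensor CP decomposition, *J. Optim. Theory Appl.* 197 (2023) 665–704.
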